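# A Short Proof of Hazan's Bound for Sparse Approximate SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Hazan's convergence theorem for concave maximization over positive semidefinite matrices of trace one by a single chain of inequalities. The curvature loss is treated as extra error in the eigenvector computation, after which the estimate is linear in the step size. The proof gives error $6C_f/k$ in place of $8C_f/k$.

## 1 Introduction

In this paper we shorten the analysis of Hazan's algorithm [Haz08], which applies the Frank-Wolfe method [FW56, Cla08] to semidefinite programming. Each iteration mixes the current matrix with one matrix of rank one. The main result of [Haz08], its Theorem 1, says that the $k$-th iterate is within $8C_f/k$ of optimal, where $C_f$ is the curvature constant of the objective. Hence there are $\varepsilon$-approximate solutions of rank $O(1+C_f/\varepsilon)$.

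The idea of our proof is as follows. A step of size $\alpha$ loses at most $\alpha^2C_f$ to curvature, and an eigenvalue error of $\alpha C_f$ would cost the same. Counted in this way, the total error of step $k$ is at most $B/k$, with $B=3C_f$. The new distance to the optimal value is then at most a weighted average of the old distance and $B/k$. Averaging $2B/k$ with $B/k$, with weight at least $2/(k+1)$ on the latter, gives at most $2B/(k+1)$.

### 1.1 Earlier proofs

The earlier proofs we compare with have two stages. The first derives, for the error $h_k$, a recurrence of the form

$$h_{k+1}\le(1-\alpha_k)h_k+c\,\alpha_k^2 .$$

Hazan obtains it through a Lagrangian dual, and Jaggi [Jag11, Theorem 3] through a simpler duality gap. Duality is known to be unnecessary: see Lan [Lan13, Theorem 3], Bubeck [Bub15, Theorem 3.8] and, for inexact oracles, Richtárik and Tovmasyan [RT26, Theorem 4]. These three are the shortest proofs we know.

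The second stage solves the recurrence in one of two ways.

- One checks a base case, substitutes the step size, collects the quadratic terms, and closes an induction with $(m-1)(m+1)\le m^2$ [Haz08, Jag11, RT26].
- One multiplies by quadratically growing weights, sums, and estimates the sum [Lan13, FG16]. Bansal and Gupta [BG17] present such arguments through potential functions.

Our proof needs neither computation. It has no weights or sums, expands no quadratic, and covers the first iteration by the same display as the others. Its only auxiliary object is the tangent plane.

The gain over the shortest known proofs is modest and lies entirely in the second stage. We use the same three analytic facts (concavity, curvature and the oracle guarantee), and the argument is still an induction. It streamlines the classical proof and does not supply a different mechanism.

Two ingredients have close precedents. The first two lines of our chain follow [Lan13, (3.9)]. Bounding just one factor of $\alpha_k^2$ appears in [RT26, Corollary 6], where it gives the convergence theorem of Dunn and Harshbarger [DH78], without a rate. Here the same device, applied with a bound that shrinks with $k$, gives the rate.

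## 2 Preliminaries

We work with Hermitian $n\times n$ matrices and the real inner product $A\bullet X=\mathbf{Tr}(AX)$. The real symmetric case is identical. Let

$$\mathcal P=\{X\succeq0:\ \mathbf{Tr}(X)=1\}.$$

The objective $f$ is differentiable, and concave on $\mathcal P$. Its tangent plane at $X$ is the affine function

$$\ell_X(Y)=f(X)+\nabla f(X)\bullet(Y-X).$$

We use two standard facts.

**Fact 1.** *For Hermitian $G$ and $X\in\mathcal P$, we have $G\bullet X\le\lambda_{\max}(G)$.*

Indeed, by the spectral theorem $X$ is a convex combination of matrices $uu^\dagger$ with $\|u\|=1$, and $u^\dagger Gu\le\lambda_{\max}(G)$.

**Fact 2.** *For $X,Y\in\mathcal P$, we have $f(Y)\le\ell_X(Y)$.*

Indeed, concavity gives $f(Y)-f(X)\le\frac1t\,[f(X+t(Y-X))-f(X)]$ for $0<t\le1$. Now let $t\to0$.

## 3 Analysis of the sparse SDP solver

Hazan's algorithm for maximizing $f$ over $\mathcal P$ is the following.

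---

**Algorithm 1** SparseApproxSDP [Haz08]

Start from $X_1=v_0v_0^\dagger$, where $v_0$ is any unit vector. For $k=1,2,\dots$:

1. Put $\varepsilon_k=C_f/k^2$ and $\alpha_k=\min\{1,2/k\}$.
2. Find $v_k=\text{ApproxEV}(\nabla f(X_k),\varepsilon_k)$.
3. Move to $X_{k+1}=(1-\alpha_k)X_k+\alpha_kv_kv_k^\dagger$.

---

The version of [Haz08] we worked from prints the step as $\min\{1,\varepsilon_k/k\}$, while its proof uses the step above. The printed rule must be a misprint: for $f(X)=X_{11}$ we have $C_f=0$, so that rule would never leave a suboptimal starting point.

The call $\text{ApproxEV}(M,\varepsilon)$ returns any unit vector $v$ with $v^\dagger Mv\ge\lambda_{\max}(M)-\varepsilon$. Hazan states this guarantee for negative semidefinite $M$. That is no restriction, since subtracting a multiple of the identity shifts both sides equally.

**Definition 1** ([Cla08])**.** The curvature constant $C_f$ is the least number such that

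$$f(Y)\ge\ell_X(Y)-\alpha^2C_f \tag{1}$$

whenever $Y=(1-\alpha)X+\alpha Z$ with $X,Z\in\mathcal P$ and $0<\alpha\le1$.

We assume that $C_f$ is finite. It is nonnegative by Fact 2. Any larger number may replace it throughout, so allowing a wider range of $\alpha$ in the definition does not affect what follows.

**Theorem 1.** *For every $k>1$ and every $X^*\in\mathcal P$, Algorithm 1 satisfies*

$$f(X_k)\ \ge\ f(X^*)-\frac{6C_f}{k}.$$

*In particular, Hazan's bound $f(X_k)\ge f(X^*)-8C_f/k$ holds.*

REMARK: The proof also applies if $X_{k+1}$ is replaced by any point of $\mathcal P$ with at least as large a value. It therefore covers line search.

Write $B=3C_f$. The proof uses only two properties of the parameters, both immediate from their definitions:

$$\frac{2}{k+1}\le\alpha_k\le1,\qquad\qquad \varepsilon_k+\alpha_kC_f\le\frac Bk. \tag{2}$$

*Proof (of Theorem 1).* Subtract a constant from $f$ so that $f(X^*)=0$. We show that $f(X_{k+1})\ge-2B/(k+1)$ by induction on $k\ge1$. Let $\ell=\ell_{X_k}$. The choice of $v_k$ together with Fact 1, and then Fact 2, give

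$$\ell(v_kv_k^\dagger)\ \ge\ \ell(X^*)-\varepsilon_k\ \ge\ -\varepsilon_k. \tag{3}$$

Therefore

$$
\begin{aligned}
f(X_{k+1})&\ge\ell(X_{k+1})-\alpha_k^2C_f &&\text{by (1)}\\
&=(1-\alpha_k)\,f(X_k)+\alpha_k\big(\ell(v_kv_k^\dagger)-\alpha_kC_f\big) &&\text{as $\ell$ is affine}\\
&\ge-(1-\alpha_k)\frac{2B}{k}-\alpha_k\frac Bk &&\text{by induction, (3) and (2)}\\
&=-(2-\alpha_k)\frac Bk\ \ge\ -\frac{2B}{k+1} &&\text{as }\alpha_k\ge\tfrac2{k+1}.
\end{aligned}
$$

For $k=1$ the third line needs no induction hypothesis, because $1-\alpha_1=0$. ∎

Since $\alpha_1=1$, the matrix $X_k$ with $k>1$ is a convex combination of $v_1v_1^\dagger,\dots,v_{k-1}v_{k-1}^\dagger$. Taking $k=\max\{2,\lceil6C_f/\varepsilon\rceil\}$ gives an $\varepsilon$-approximate solution of rank at most $\max\{1,6C_f/\varepsilon\}$.

### 3.1 Eigenvector accuracy and the constant

Nothing in this subsection is needed for Theorem 1.

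The proof above gives error at most $2B/k$ for any step sizes, tolerances and $B$ that satisfy (2). For example, the coarser tolerance $\varepsilon_k=2C_f/k$ allows $B=4C_f$, and so still gives Hazan's bound $8C_f/k$. That accuracy of order $1/k$ suffices is known from [Jag11] and [Lau12].

Hazan's Theorem 2 and Corollary 1 quote the convergence bound with the constant 4 instead of 8. That constant is also correct, as the usual finer calculation shows.

**Proposition 1.** *For every $k>1$ and every $X^*\in\mathcal P$, Algorithm 1 satisfies $f(X_k)\ge f(X^*)-4C_f/k$.*

*Proof.* Again let $f(X^*)=0$. The first two lines of the chain, with (3), give

$$f(X_{k+1})\ge(1-\alpha_k)f(X_k)-\alpha_k(\varepsilon_k+\alpha_kC_f).$$

For $k=1$ this reads $f(X_2)\ge-2C_f$. If $k\ge2$ and $f(X_k)\ge-4C_f/k$, it gives

$$f(X_{k+1})\ \ge\ -\frac{4k^2-4k+2}{k^3}\,C_f\ \ge\ -\frac{4C_f}{k+1},$$

since $(k+1)(4k^2-4k+2)=4k^3-2k+2\le4k^3$. ∎
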